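# An electrical network solution of supermodular 0-1 programming problems of fixed degree, and the limits of linear formulations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Picard and Queyranne maximized a ratio of two 0-1 polynomials by minimum cuts, under a sign condition on every nonlinear coefficient. For polynomials of fixed degree we replace that condition by supermodularity, which is assumed and not tested. A supermodular polynomial in $n$ variables, given as a list of $m$ monomials with integer coefficients, is maximized exactly and deterministically in $\tilde O(m\sqrt n+n^{\omega+1/2})$ bit operations, where $\omega<2.372$ is an exponent for matrix multiplication. Cutting plane methods need $\tilde O(mn+n^3)$. The same bound holds for the ratio of a non-negative supermodular polynomial to a positive submodular one. The algorithm solves $\tilde O(\sqrt n)$ electrical networks on $n+1$ nodes.

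We also study formulations whose constraints do not depend on the coefficients. Supermodular cubics have a linear formulation of size $O(n^3)$. We show that supermodular quartics require size $2^{n^{\Omega(1)}}$, and that in degree seven no semidefinite formulation has polynomial size.

## 1. INTRODUCTION

This paper is about the 0-1 programming problem

$$\text{(P)}\qquad \text{Max } f(X)=\sum_{S\in\mathcal A}a_S\prod_{i\in S}x_i,\qquad X\in\{0,1\}^n .$$

Here $\mathcal A$ is a list of $m$ nonempty sets of size at most $d$, the degree $d$ is fixed, and the $a_S$ are integers. We identify 0-1 vectors with sets and put $U=2+n+\sum|a_S|$. The notation $\tilde O$ hides a power of $\log U$ whose exponent depends on $d$.

Our only other assumption is that $f$ is *supermodular*:

$$\Delta_{ij}f(X)=\sum_{S\ni i,j}a_S\prod_{k\in S\setminus\{i,j\}}x_k\ \ge 0\qquad\text{for all } i\ne j \text{ and all } X. \tag{1}$$

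This is a promise on the input. Testing it is co-NP-complete from degree four on [9].

If every nonlinear coefficient is non-negative, (P) is a minimum cut problem, as shown by Rhys [23], Balinski [2] and Picard [20]. It can then be solved in almost linear time [6]. Picard and Queyranne [21] used this reduction to maximize ratios, and to compute the density and the arboricity of a graph. Condition (1) is much weaker than theirs, because it lets monomials cancel.

**ILLUSTRATION 1:** With any linear terms added, the polynomial

$$f=2x_1x_2x_3x_4-x_1x_2x_3-x_1x_2x_4+x_1x_2+(x_1+x_2)(x_3+x_4)$$

satisfies (1). For example, $\Delta_{12}f=2x_3x_4-x_3-x_4+1$ is $1$ if $x_3=x_4$ and $0$ otherwise.

Billionnet and Minoux [3] extended the cut reduction to all supermodular cubics. Živný, Cohen and Jeavons [27] showed that some quartics have no cut representation, even with auxiliary nodes. Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [1] solve (P) by a short sequence of flows when $f$ is given as a sum of supermodular functions of few variables each. Section 4 shows that such a sum need not exist.

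For the whole class (1) with $d\ge4$, the best general bound known to us comes from submodular function minimization. The cutting plane method of Lee, Sidford and Wong [17] uses $\tilde O(n)$ subgradients, each costing $\tilde O(m+n)$ here, for a total of $\tilde O(mn+n^3)$.

Section 2 lowers both terms, to $\tilde O(m\sqrt n+n^{\omega+1/2})$. Here $\omega$ is any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; one can take $\omega<2.372$ [26]. Section 3 treats ratios, closure constraints and box constraints. Section 4 shows that for $d\ge4$ no single linear program of polynomial size, with only its objective depending on $f$, can solve (P).

The algorithm replaces the unknown solution by a Gaussian random vector and shrinks its covariance gradually. Several ingredients are borrowed.

- The potential and its stationarity equations come from Gaussian variational inference [19, 5]. The update is the natural gradient rule used there [12].
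- Schedules with about $\sqrt n$ steps are familiar from annealing [11] and path following [16].
- Electrical networks appear as the Newton systems of flow algorithms [7].

The main new step is Lemma 3. The curvature of our objective lies on at most $n^2$ hyperplanes, and by (1) it is non-negative on each of them. This makes the potential well conditioned, however much the monomials cancel. Its derivatives can still be computed one monomial at a time.

## 2. THE SUPERMODULAR PROBLEM

For $w\in\mathbb R^n$ let

$$\hat f(w)=\sum_{S\in\mathcal A}a_S\min_{i\in S}w_i,\qquad F(w)=\tfrac12|w|^2-\hat f(w).$$

By (1) and a theorem of Lovász [18], $\hat f$ is concave. So $F$ has a unique minimizer $w^*$. The following lemma is due to Fujishige [8].

**LEMMA 1:** *For each real $\lambda$, the set $\{i:w_i^*>\lambda\}$ maximizes $f(X)-\lambda\sum x_i$. Each $w_i^*$ is a fraction with denominator at most $n$, and $|w^*|\le U$.*

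**PROOF:** Optimality says that $w^*$ is a supergradient of $\hat f$ at $w^*$. Hence $|w^*|\le U$. By homogeneity, $\hat f(v)\le w^*\cdot v$ for all $v$, with equality at $w^*$ and at $\pm(1,\dots,1)$.

Since $\hat f$ is linear on the vectors ordered like $w^*$, equality also holds at every upper level set of $w^*$. Thus $f(X)-\lambda\sum x_i\le\sum_i(w_i^*-\lambda)^+$, with equality at the stated set. Subtracting the equalities for two consecutive level sets gives the denominators. ∎

The *network* of $f$ has nodes $0,1,\dots,n$ and two kinds of arcs:

- a *ground arc* $e=\{0,i\}$ for each $i$, with associated vector $b_e=\mathbf e_i$;
- an arc $e=\{i,j\}$ for each pair lying in a common monomial, with $b_e=\mathbf e_i-\mathbf e_j$.

There are at most $n^2$ arcs.

Let $w$ be Gaussian with mean $x$ and nonsingular covariance. Write $g$ and $L$ for the gradient and Hessian of $\mathbb E F(w)$ with respect to $x$. For $e=\{i,j\}$ put

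$$H_e(w)=\Delta_{ij}f(\{k:w_k>w_i\})\in[0,U],$$

$$\mathbb E_e[\psi]=(\text{density of } w_i-w_j \text{ at } 0)\cdot\mathbb E[\psi H_e\mid w_i=w_j].$$

For a ground arc put $\mathbb E_e=\mathbb E$.

**LEMMA 2:** *For every polynomial $\psi(w)$, with $\nabla^2F$ taken in the sense of distributions,*

$$\mathbb E[\psi\,\nabla^2F]=\sum_e\mathbb E_e[\psi]\,b_eb_e^T. \tag{2}$$

*In particular $L=\sum_eL_eb_eb_e^T$ with $L_e=\mathbb E_e[1]\ge0$, and $L\succeq I$.*

**PROOF:** The Hessian of $-\min_{i\in S}w_i$ is the sum, over the pairs $e=\{i,j\}\subseteq S$, of

$$\delta(w_i-w_j)\prod_{k\in S\setminus e}\mathbf 1[w_k>w_i]\;b_eb_e^T .$$

Multiply by $a_S$ and sum over $S$. The term $\frac12|w|^2$ gives the ground arcs. ∎

Below we differentiate under the expectation and use Gaussian integration by parts. Both are justified by convolving $F$ with a narrow Gaussian and letting its width tend to zero.

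**ILLUSTRATION 2:** In Illustration 1, the conductance $L_{12}$ is the density of a tie $w_1=w_2$, times the conditional probability that $w_3$ and $w_4$ lie on the same side of the tie. Four monomials contribute to it, two of them negatively.

A *state* is a triple $(t,x,N)$ with $t>0$ and $N$ positive definite. It represents the Gaussian with mean $x$ and covariance $N^{-1}$. Set

$$p=\lceil 9+6\log_2U\rceil,\qquad \kappa=136p^2,\qquad \eta=\frac1{8\kappa^4\lceil\sqrt n\,\rceil}.$$

**ALGORITHM:**

(0) Set $t=(2\kappa^2n^2U)^{-2}$, $x=0$ and $N=tI$.

(1) Multiply $t$ by $1+\eta$.

(2) Compute $g$ and $L$ for the current Gaussian. Replace $x$ and $N$ simultaneously by

$$x-\frac t\kappa N^{-1}g\qquad\text{and}\qquad\Big(1-\frac2\kappa\Big)N+\frac{2t}\kappa L .$$

(3) If $t<40n^5$, go to step (1). Otherwise round each $x_i$ to the nearest fraction with denominator at most $n$, and stop.

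By Lemma 2, $N$ is always the conductance matrix of an electrical network on the arcs above. The vector $N^{-1}g$ gives its node potentials when the currents $g$ are injected.

For the analysis, take any square matrix $A$ with $AA^T=N^{-1}$. Write $\|\cdot\|$ for the Frobenius norm, and define

$$u=tA^Tg,\qquad R=tA^TLA-I,\qquad r=\sqrt{|u|^2+\|R\|^2}.$$

The *residual* $r$ does not depend on the choice of $A$. If $r\le1$, then $L\succeq I$ gives

$$\|A\|_{\rm op}^2\le2/t. \tag{3}$$

Nearby Gaussians are described by pairs $\theta=(v,B)$, with $B$ symmetric positive definite, through

$$w=x+A(v+Bz),\qquad z \text{ standard Gaussian}.$$

Pairs carry the norm $\sqrt{|v|^2+\|B\|^2}$. The current Gaussian is $\theta_0=(0,I)$. The potential is

$$\Psi(\theta)=t\,\mathbb E F(w)-\log\det B .$$

**LEMMA 3:** *Suppose $t\le80n^5$ and $r\le1/10$. On the ball $|\theta-\theta_0|\le3/\kappa$, all eigenvalues of the Hessian of $\Psi$ lie in $[1/\kappa,\kappa]$.*

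**PROOF:** Put $\Lambda=4p^2$, so that $\kappa=34\Lambda$, and put $\varepsilon=1/(10n^2)$. On the ball, the eigenvalues of $B$ lie in $[0.9,1.1]$.

Let $c_e=A^Tb_e$ and $\hat c_e=c_e/|c_e|$. By (3), $|c_e|\le2/\sqrt t$. For the Gaussian $\theta$ define

$$\langle\psi\rangle_e=t|c_e|^2\,\mathbb E_e[\psi],\qquad \mu_e=\langle1\rangle_e,\qquad M=\sum_e\mu_e\hat c_e\hat c_e^T=tA^TL(\theta)A .$$

By (1), each $\langle\cdot\rangle_e$ is integration against a non-negative measure.

*(i) A moment bound.* We claim that every polynomial $Q(z)$ of degree at most two satisfies

$$\langle|Q|\rangle_e\le\Lambda(\mu_e+\varepsilon)\sqrt{\mathbb E Q^2}. \tag{4}$$

Normalize so that $\mathbb EQ^2=1$, and first let $e=\{i,j\}$. The equation $w_i=w_j$ defines a hyperplane in $z$-space, at some distance $\beta$ from the origin. The density of $w_i-w_j$ at $0$ is

$$\frac{e^{-\beta^2/2}}{\sqrt{2\pi}\,|Bc_e|}.$$

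Let $\zeta$ be the coordinate normal to the hyperplane. Write

$$Q=Q_0+Q_1\zeta+Q_2(\zeta^2-1)/\sqrt2,$$

where the $Q_l$ depend only on the other coordinates. Then $\sum_l\mathbb EQ_l^2=1$. By Cauchy–Schwarz, the $L^2$ norm of $Q$ conditioned on the hyperplane is at most

$$\sqrt{1+\beta^2+(\beta^2-1)^2/2}\le2(1+\beta^2).$$

For a Gaussian polynomial of degree at most two, the $L^p$ norm is at most $p-1$ times the $L^2$ norm (hypercontractivity, [10]). Also $(2\pi)^{-1/2}e^{-\beta^2/2}(1+\beta^2)^p\le p^p$ for all $\beta$. Therefore

$$\langle|Q|^p\rangle_e\le\frac{tU|c_e|^2}{|Bc_e|}\,(2p^2)^p\le K(2p^2)^p,\qquad K=36Un^{5/2}.$$

The last bound also holds for a ground arc, where $\langle|Q|^p\rangle_e\le4p^p$.

Now $|Q|\le\Lambda+\Lambda(|Q|/\Lambda)^p$, so $\langle|Q|\rangle_e\le\Lambda\mu_e+\Lambda K2^{-p}$. The choice of $p$ gives $K2^{-p}\le\varepsilon$, which proves (4).

*(ii) Stability of the conductances.* When $\theta$ moves in a direction $(a,C)$, the logarithm of the density of $w$ has derivative

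$$Q=z^TB^{-1}(a+Cz)-\operatorname{tr}(B^{-1}C),\qquad\text{with}\quad \mathbb EQ^2\le4\,|(a,C)|^2 .$$

The derivative of $\mu_e$ is $\langle Q\rangle_e$. By (4), $\log(\mu_e+\varepsilon)$ changes by at most $6\Lambda/\kappa<0.18$ between $\theta_0$ and any point of the ball.

Put $M^+=\sum_e(\mu_e+\varepsilon)\hat c_e\hat c_e^T$. Then $M\preceq M^+\preceq M+0.1I$, and $M=I+R$ at $\theta_0$. It follows that throughout the ball

$$\tfrac12I\preceq M\preceq M^+\preceq2I. \tag{5}$$

*(iii) The Hessian.* By (2), the second derivative of $\Psi$ in the direction $(a,C)$ is

$$D=q(a,C)+\operatorname{tr}(B^{-1}CB^{-1}C),\qquad q(a,C)=\sum_e\big\langle(\hat c_e\cdot(a+Cz))^2\big\rangle_e .$$

The form $q$ is positive semidefinite. The trace lies between $\frac12\|C\|^2$ and $2\|C\|^2$. By (5), $q(a,0)=a^TMa$ lies between $\frac12|a|^2$ and $2|a|^2$.

Applying (4) to $Q=(C\hat c_e\cdot z)^2$ gives

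$$q(0,C)\le\sqrt3\,\Lambda\sum_e(\mu_e+\varepsilon)|C\hat c_e|^2=\sqrt3\,\Lambda\operatorname{tr}(CM^+C)\le4\Lambda\|C\|^2 .$$

Hence $D\le4|a|^2+(8\Lambda+2)\|C\|^2\le\kappa\,|(a,C)|^2$. In the other direction,

$$|a|^2\le2q(a,0)\le4q(a,C)+4q(0,C),$$

so $|(a,C)|^2\le4q(a,C)+(16\Lambda+1)\|C\|^2\le34\Lambda D$. ∎

**LEMMA 4:** *Suppose $t\le80n^5$.*

*(a) If $r\le2\kappa^{-2}$, step (2) produces a state with residual at most $(1-\frac12\kappa^{-2})\,r$.*

*(b) If $r\le\kappa^{-2}$, then $|x-w^*|\le3\sqrt{n/t}$.*

**PROOF:** Integration by parts gives

$$\nabla\Psi(\theta)=\big(tA^Tg(\theta),\ \operatorname{sym}(MB-B^{-1})\big),$$

where sym denotes the symmetric part. In particular $\nabla\Psi(\theta_0)=(u,R)$.

The residual $r(\theta)$ of the Gaussian $\theta$ may be computed with the square root $AB$. Its components are $B\nabla_v\Psi$ and $R'=BMB-I$. We have $\nabla_B\Psi=\operatorname{sym}(B^{-1}R')$, and the inner product of this matrix with $R'$ is

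$$\operatorname{tr}(B^{-1}R'^2)\ge\|R'\|^2/\|B\|_{\rm op}.$$

Consequently

$$r(\theta)\le\|B\|_{\rm op}\,|\nabla\Psi(\theta)|. \tag{6}$$

(a) Step (2) moves to $\theta_1=\big(-u/\kappa,\ (I+2R/\kappa)^{-1/2}\big)$. Expanding the inverse square root shows that $\theta_1$ is within $2r^2/\kappa^2$ of

$$\theta_2=\theta_0-\nabla\Psi(\theta_0)/\kappa .$$

Both points lie in the ball of Lemma 3.

Let $\bar H$ be the average Hessian of $\Psi$ on the segment from $\theta_0$ to $\theta_2$. Then $\nabla\Psi(\theta_2)=(I-\bar H/\kappa)\nabla\Psi(\theta_0)$, which has norm at most $(1-\kappa^{-2})r$. Passing from $\theta_2$ to $\theta_1$ adds at most $2r^2/\kappa$. By (6),

$$r(\theta_1)\le\Big(1+\frac{2r}\kappa\Big)\Big(1-\frac1{\kappa^2}+\frac{2r}\kappa\Big)r\le\Big(1-\frac1{2\kappa^2}\Big)r .$$

(b) On the boundary of the ball, Lemma 3 gives

$$\Psi(\theta)-\Psi(\theta_0)\ge-3\kappa^{-3}+\tfrac92\kappa^{-3}>0.$$

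So $\Psi$ has a stationary point inside the ball. Write its Gaussian as $w=\bar x+\bar Az$. By (6), it has $\bar g=0$ and $t\bar A^T\bar L\bar A=I$.

Strong convexity gives $|w-w^*|^2\le\nabla F(w)\cdot(w-w^*)$ almost everywhere. Taking expectations,

$$|\bar x-w^*|^2\le\bar g\cdot(\bar x-w^*)+\operatorname{tr}(\bar A^T\bar L\bar A)=n/t .$$

Finally, $|x-\bar x|\le\sqrt{2/t}$ by (3). ∎

**THEOREM 1:** *Let $f$ be a supermodular polynomial of fixed degree, given by $m$ monomials with integer coefficients. The algorithm returns $w^*$ after $O(\sqrt n\log^9U)$ iterations. It can be implemented deterministically in $\tilde O(m\sqrt n+n^{\omega+1/2})$ bit operations. Within this bound it solves (P), and it maximizes $f(X)-\lambda\sum x_i$ for all $\lambda$ at once.*

**PROOF:** *Correctness.* We show that $r\le\kappa^{-2}$ initially and after every iteration.

Initially $A=\sigma I$ with $\sigma=2\kappa^2n^2U$. We have $|g|\le U$, and $L_e\le U/(3\sigma)$ on all arcs other than the ground arcs. Thus $r\le2n^2U/\sigma=\kappa^{-2}$.

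Step (1) replaces $(u,R)$ by $\big((1+\eta)u,\ (1+\eta)R+\eta I\big)$. The residual is then at most

$$\kappa^{-2}+2\eta\sqrt n\le\kappa^{-2}\big(1+\tfrac14\kappa^{-2}\big).$$

By Lemma 4(a), step (2) brings it down to at most

$$\kappa^{-2}-\tfrac14\kappa^{-4}. \tag{7}$$

The parameter $t$ reaches $40n^5$ after $O(\eta^{-1}\log U)$ iterations, and it never exceeds $80n^5$. At the end, Lemma 4(b) gives $|x-w^*|<1/(2n^2)$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. So the rounding yields $w^*$, and Lemma 1 yields the optimal sets.

*Size of the numbers.* In every state $0.9N\preceq tL\preceq1.1N$, so $N\succeq tI/1.1$. Let $\nu$ be the largest eigenvalue of $N$. Each $w_i-w_j$ has variance at least $2/\nu$, so $L_{ij}\le U\sqrt\nu$. Hence

$$\nu\le2t\,(1+n^2U\sqrt\nu).$$

All eigenvalues of $N$ therefore lie between $U^{-O(1)}$ and $U^{O(1)}$. Lemmas 1 and 4(b) give $|x|\le U^{O(1)}$.

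*Computing $g$ and $L$.* For $S\in\mathcal A$, let $G$ be the Cholesky factor of the $S\times S$ block of $N^{-1}$. Let $\xi$ be a standard Gaussian in dimension $|S|$, and put $\phi(\xi)=\min_{i\in S}(x_i+(G\xi)_i)$. The gradient and Hessian of $\mathbb E\min_{i\in S}w_i$ are

$$G^{-T}\,\mathbb E[\xi\phi]\qquad\text{and}\qquad G^{-T}\,\mathbb E[(\xi\xi^T-I)\phi]\,G^{-1}. \tag{8}$$

To evaluate (8) within $U^{-c}$, for any constant $c$, proceed as follows.

1. Round the data to $O(\log U)$ bits.
2. Restrict $\xi$ to a centered cube of side $O(\sqrt{\log U})$.
3. Replace the Gaussian density by its Taylor polynomial of degree $O(\log U)$.
4. Split the cube into at most $d$ polytopes on which $\phi$ is affine, triangulate them, and integrate exactly.

The dimension is fixed, so this costs $(\log U)^{O(1)}$ bit operations per monomial.

Newton's iteration $Y\leftarrow Y(2I-NY)$, started at $I/\operatorname{tr}N$, gives $N^{-1}$ within $U^{-c}$ using $O(\log U)$ matrix products. One iteration of the algorithm therefore costs $\tilde O(m+n^\omega)$.

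*Rounding errors.* By (8) and the bounds on $N$ and $x$, the residual is a $U^{O(1)}$-Lipschitz function of the state near the states considered. We store states with $O(\log U)$ bits and carry out each iteration within $U^{-c}$. For a large enough constant $c$, the resulting change in $r$ is less than the margin $\frac14\kappa^{-4}$ in (7). Lemmas 3 and 4 hold for any positive definite $N$, so the induction goes through and errors do not accumulate. ∎

**Remark:** The columns of $N^{-1}$ can instead be found by $n$ calls to a randomized Laplacian solver [25]. The total cost is then $\tilde O(n^{3/2}(m+n))$, which is $\tilde O(n^{5/2})$ when $m=O(n)$.

## 3. EXTENSIONS

We return to the fractional problem of [21], together with the implications that occur in its selection model:

$$\text{(F)}\qquad \text{Max }\ \frac{f(X)}{h(X)}\qquad\text{s.t.}\quad x_i\le x_j\ \text{ for } (i,j)\in\mathcal D,\quad X\in\{0,1\}^n,\quad X\ne0 .$$

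Both polynomials have integer coefficients, fixed degree and no constant term. Now $m$ counts their monomials together with the pairs in $\mathcal D$, and $U$ accounts for the coefficients of both.

**THEOREM 2:** *Suppose that $f$ and $-h$ are supermodular, and that $f\ge0$ and $h>0$ on the feasible set. Then (F) can be solved deterministically in $\tilde O(m\sqrt n+n^{\omega+1/2})$ bit operations.*

**PROOF:** We use the outer iteration of [21], starting from $X^0=(1,\dots,1)$. Given $X^k$, apply Theorem 1 to find a maximizer $X^{k+1}$ of the supermodular polynomial

$$h(X^k)f(X)-f(X^k)h(X)-4U^2\sum_{(i,j)\in\mathcal D}x_i(1-x_j).$$

A vector that violates an implication has negative value, so it is not a maximizer. If the maximum is zero, $X^k$ is optimal. Otherwise $X^{k+1}$ is feasible and has a larger ratio.

We count iterations as Radzik does [22]. Put

$$\lambda_k=\frac{f(X^k)}{h(X^k)},\qquad h_k=h(X^{k+1}),\qquad \gamma_k=f(X^{k+1})-\lambda_kh_k .$$

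Then $\lambda_{k+1}=\lambda_k+\gamma_k/h_k$. Comparing $X^{k+1}$ with $X^{k+2}$ at the parameter $\lambda_k$ gives

$$\frac{\gamma_{k+1}}{\gamma_k}+\frac{h_{k+1}}{h_k}\le1 .$$

So $\gamma_kh_k$ falls by a factor of at least four at each step. Before termination it lies in $[1/U,U^2]$. Hence there are $O(\log U)$ steps. ∎

The same proof allows constant terms if $X=0$ is admitted as feasible.

This covers the box-constrained problems of [21] under weaker hypotheses. Let $f$ and $h$ be multilinear of fixed degree, with integer coefficients, on a box $l_i\le x_i\le u_i$ with integer bounds. Suppose that on the box

$$f\ge0,\qquad h>0,\qquad \partial_i\partial_jf\ge0\ge\partial_i\partial_jh\quad(i\ne j).$$

By Proposition 1 of [21], some vertex of the box is optimal. The substitution $x_i=l_i+(u_i-l_i)y_i$ multiplies the number of monomials by at most $2^d$. It may change the signs of coefficients when some $l_i$ is negative, but it preserves the signs of the mixed derivatives. The bound of Theorem 2 therefore holds, with $U$ computed after the substitution.

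## 4. LINEAR AND SEMIDEFINITE FORMULATIONS

Following [4], a *linear formulation of size $s$* for a class of polynomials in $n$ variables consists of:

- one polyhedron $\mathcal Q$, defined by $s$ inequalities and any number of equations;
- a point $\pi_X\in\mathcal Q$ for each $X\in\{0,1\}^n$;
- for each $f$ in the class, an affine function $\ell_f$ with $\ell_f(\pi_X)=f(X)$ for all $X$ and $\max_{\mathcal Q}\ell_f=\max f$.

In a *semidefinite formulation*, $\mathcal Q$ is an affine section of the cone of $s\times s$ positive semidefinite matrices.

The selection program of Rhys and Balinski, with a variable for every possible monomial, is a linear formulation of size $O(n^d)$ for polynomials with non-negative nonlinear coefficients. The construction of [3] gives one of size $O(n^3)$ for all supermodular cubics.

**THEOREM 3:**

*(a) Every linear formulation for the supermodular polynomials of degree at most four has size $2^{n^{\Omega(1)}}$.*

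*(b) The supermodular polynomials of degree at most seven have no semidefinite formulation of size polynomial in $n$.*

By duality [4], a formulation of size $s$ bounds the non-negative rank, or respectively the semidefinite rank, of the matrix $(\max f-f(X))_{f,X}$ by $s+1$. Adding a non-negative constant to all entries raises either rank by at most one. We construct hard supermodular polynomials and then apply published lifting theorems to this matrix.

### 4.1 Making a parity system supermodular

Use $k$ variables $y_i=2x_i-1$, and ignore constant terms. For a family $\mathcal T$ of $d$-sets and signs $\epsilon_T$, put

$$P=\sum_{T\in\mathcal T}\epsilon_T\prod_{i\in T}y_i .$$

Let $\lambda$ be an integer with $|\partial_i\partial_jP|\le\lambda$ on $\{\pm1\}^k$ for all $i\ne j$. Define

$$f=P+\lambda\sum_{i<j}y_iy_j,\qquad \psi=\lambda k^2-f .$$

Then $f$ is supermodular. The identity $\sum_{i<j}y_iy_j\,\partial_i\partial_jP=\binom d2P$ gives $|P|\le\lambda k^2/2$. Hence $\psi\ge0$. Its mean under the uniform distribution is $\mathbb E\psi=\lambda k^2$.

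Suppose that each pair lies in at most $J$ sets of $\mathcal T$, and that the signs are random. By Hoeffding's inequality and a union bound over all pairs and points, we may take

$$\lambda=\lceil3\sqrt{kJ}\,\rceil \tag{9}$$

with probability tending to one.

### 4.2 Degree four

Let $\deg_+\phi$ be the least $r$ such that $\phi$ is a sum of non-negative functions of at most $r$ variables each.

**Theorem of Kothari, Meka and Raghavendra [13].** *There are constants $c,C>0$ and functions $\chi_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. If $\phi:\{\pm1\}^k\to\mathbb R_+$ has mean $1$ and $b\ge C\log k$, then the matrix*

$$\big(\phi(\chi_b(\alpha_1,\beta_1),\dots,\chi_b(\alpha_k,\beta_k))\big)_{\alpha,\beta}$$

*has non-negative rank at least $2^{cb(\deg_+(\phi+1/k)-8\deg\phi)}$.*

**PROOF OF THEOREM 3(a):** Let $\mathcal T$ consist of all 4-sets. By (9), there are signs for which $\lambda=O(k^{3/2})$. Put

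$$\tau=3\lambda k^2\Big/\binom k4=O(k^{-1/2}),\qquad \tilde{\mathbb E}\phi=\mathbb E[\phi\,(1+\tau P)].$$

Suppose that $\phi\ge0$ depends on only $r$ variables. Only the monomials of $P$ within those variables contribute to $\tilde{\mathbb E}\phi$. So $\tilde{\mathbb E}\phi\ge0$ whenever $\tau\binom r4\le1$.

On the other hand, $\tilde{\mathbb E}1=1$, and orthogonality gives

$$\tilde{\mathbb E}\psi=\lambda k^2-\tau\binom k4=-2\lambda k^2 .$$

Therefore

$$\deg_+\big(\psi/\mathbb E\psi+1/k\big)=\Omega(k^{1/8}). \tag{10}$$

Take $b=\lceil C\log k\rceil$ and introduce $n=k2^b=k^{O(1)}$ variables $y_{i,\alpha}$, with $1\le i\le k$ and $\alpha\in\{0,1\}^b$. Associate with the row $(\alpha_1,\dots,\alpha_k)$ the supermodular quartic $f(y_{1,\alpha_1},\dots,y_{k,\alpha_k})$. Associate with the column $(\beta_1,\dots,\beta_k)$ the point $y_{i,\alpha}=\chi_b(\alpha,\beta_i)$.

After adding $\lambda k^2-\max f$ to its entries and scaling, this submatrix is the matrix of the quoted theorem for $\phi=\psi/\mathbb E\psi$. By (10), its non-negative rank is $2^{\Omega(k^{1/8})}$. Other values of $n$ are handled by leaving variables unused. ∎

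**COROLLARY:** *There are supermodular quartics in $k$ variables such that every decomposition into supermodular summands has a summand depending on $\Omega(k^{1/8})$ variables.*

**PROOF:** Let $f$ be the quartic above. Suppose that $f=\sum f_j$, where each $f_j$ is supermodular, vanishes at $X=0$, and depends on at most $r$ variables. The supergradient $w^*$ of Lemma 1 is then a sum of supergradients $v_j$ of the functions $\hat f_j$. Each $v_j$ is supported on the variables of $f_j$, and

$$\max f-f(X)=\sum_j\big(v_j\cdot X-f_j(X)\big)+\sum_i\big((w_i^*)^+-w_i^*x_i\big).$$

All these terms are non-negative. Hence $\deg_+\psi\le r$, and (10) applies. ∎

### 4.3 Degree seven

We use two results.

**Theorem of Schoenebeck [24]** (see also [14]). *Fix $d\ge3$, $\delta>0$ and $D$. Draw at most $k^{d/2-\delta}$ random $d$-sets $T$, with random signs $\epsilon_T$. With probability tending to one, there is a linear functional $\tilde{\mathbb E}$ on functions of $y\in\{\pm1\}^k$ that is non-negative on squares of polynomials of degree at most $D$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}[\epsilon_T\prod_{i\in T}y_i]=1$ for every drawn $T$.*

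**Theorem of Lee, Raghavendra and Steurer [15].** *Let $\phi\ge0$ be a fixed function of $k$ binary variables with sum-of-squares degree $D+2$. Form the matrix whose entry, for a $k$-subset of $n$ variables and a point $X\in\{0,1\}^n$, is the value of $\phi$ on the restriction of $X$ to that subset. Its semidefinite rank is $\Omega((n/\log n)^{D/4})$.*

**PROOF OF THEOREM 3(b):** Draw $\lfloor k^{13/4}\rfloor$ random 7-sets with random signs. With probability tending to one, each pair lies in $O(k^{5/4})$ of them. Then (9) gives $\lambda=O(k^{9/8})$.

For any fixed $D\ge1$, take the functional supplied by the first theorem. Applied to $(y_i+y_j)^2$, it gives $\tilde{\mathbb E}[y_iy_j]\ge-1$. So for large $k$,

$$\tilde{\mathbb E}\psi\le\tfrac32\lambda k^2-\lfloor k^{13/4}\rfloor=O(k^{25/8})-\lfloor k^{13/4}\rfloor<0 .$$

Thus the sum-of-squares degree of $\psi$ can be made arbitrarily large. Placing $f$ on any $k$ of $n$ variables gives a supermodular polynomial of degree seven. The second theorem now rules out every polynomial bound. ∎

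## CONCLUSION

For integer polynomials of fixed degree, the sign condition of Picard and Queyranne can be replaced by supermodularity. The resulting problems are solved exactly by $\tilde O(\sqrt n)$ electrical networks on $n+1$ nodes, which improves both terms of the cutting plane bound. From degree four on, these problems have no small linear formulation and need not split into small supermodular pieces.

We have not reached the almost linear time that is available under the sign condition. Theorem 3 does not exclude it, because it says nothing about constraints that depend on the coefficients, or about a sequence of minimum cuts chosen adaptively.
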